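# Smooth Convex Minimization on a Square in log(1/ε)/log log(1/ε) Oracle Calls for Almost Every Linear Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f(x)-\langle v,x\rangle$ on a square, or on a cube of any fixed dimension. The function $f$ is convex, its gradient is Lipschitz with a known constant, and an oracle returns exact values and gradients. The Halving Square Method reaches accuracy $\varepsilon$ with $O(\log^2\frac1\varepsilon)$ calls. Cutting-plane methods use $O(\log\frac1\varepsilon)$ calls, which is optimal in the worst case. We give a randomized method that is always correct and keeps this worst-case bound. For every $f$ and almost every $v$, its expected number of calls is at most $(1+o(1))\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon$ as $\varepsilon\to0$. The same bound holds uniformly in $f$ when $v$ is uniform in a fixed cube. If that cube is not too large, no method has a better uniform bound, even in the leading constant. For a dual problem, the linear term is given by the right-hand sides of the constraints.

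## 1 Introduction

The Halving Square Method was proposed by Nesterov and analyzed by Pasechnyuk and Stonyakin [2]. The paper [1] gives it an adaptive stop condition; see also [3]. The main complexity result of [1], Theorem 8.1, says that a convex function with Lipschitz gradient can be minimized on a square to accuracy $\varepsilon$ with $O(\log^2\frac1\varepsilon)$ evaluations of the function and its derivatives. The intended application is the dual of a problem with two constraints.

A better bound is known for the same class. The center of gravity method [4, 5] and Vaidya's method [6] need $O(\log\frac1\varepsilon)$ calls in fixed dimension; see the recent survey [7]. In the worst case this order cannot be improved [8]. Known superlinear rates require more regularity than a Lipschitz gradient (Section 9).

In this paper we show that the problems which need logarithmically many calls are exceptional. We keep the function class of [1] and consider $f$ together with its shifts $f(x)-\langle v,x\rangle$. Put

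$$H(\varepsilon)=\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .$$

For every fixed dimension we construct a randomized method with the following properties as $\varepsilon\to0$ (Theorem 7.1).

1. For all $f$ and $v$, it returns an $\varepsilon$-solution. Its number of calls exceeds the center of gravity bound by at most $o(\log\frac1\varepsilon)$.
2. For every $f$ and Lebesgue-almost every $v$, it makes at most $(1+o(1))H(\varepsilon)$ calls in expectation.
3. If $v$ is uniform in a fixed cube, however small, the same expected bound holds uniformly in $f$.

Neither strong convexity nor continuity of second derivatives is assumed, and the leading constant does not depend on the dimension.

We also prove two lower bounds, for cubes of linear terms that are not too large. The bound in item 3 is optimal, including the constant $1$ (Theorem 8.2). Without a bound on the Lipschitz constant of the gradient, a random linear term does not improve the order $\log\frac1\varepsilon$ (Theorem 8.3).

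Item 1 comes from using the center of gravity method as a reserve. The new results are items 2 and 3 and the lower bounds. For one prescribed linear term, such as $v=0$, we claim only item 1.

The method rests on the following fact. A Lipschitz map need not be close to linear at a given scale, but its squared deviations from linearity, summed over all scales, are bounded on average. This is the principle behind Dorronsoro's theorem [9]. Among $\ell$ scales, a typical one therefore has deviation about $\ell^{-1/2}$, and a Newton step there reduces the distance to the solution by about this factor. A random linear term places the solution at a typical point.

## 2 Method Description

Let $f$ be convex on $[0,a]^n$ with $L$-Lipschitz gradient. The square is the case $n=2$. Replacing $f(x)$, $v$, $\varepsilon$ by $f(ax)/(La^2)$, $v/(La)$, $\varepsilon/(La^2)$, we may assume $a=L=1$.

So let $Q=[0,1]^n$, and let $\mathcal F$ be the class of convex functions on $Q$ with $1$-Lipschitz gradient. The problem is

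$$f_v^*=\min_{x\in Q}f_v(x),\qquad f_v(x)=f(x)-\langle v,x\rangle,\qquad f\in\mathcal F .$$

The method knows $v$. One *call* at $x\in Q$ returns $f(x)$ and $\nabla f(x)$, and we count only calls. An *$\varepsilon$-solution* is a point $x\in Q$ with $f_v(x)-f_v^*\le\varepsilon$. Vector norms are Euclidean, and $B(z,r)$ is a closed ball.

Let $P$ be the projection onto $Q$. To treat interior and boundary solutions together we use Robinson's normal map [10],

$$F(z)=\nabla f(Pz)+z-Pz,\qquad z\in\mathbb R^n .$$

One call gives $F(z)$. Since $P$ and $I-P$ are nonexpansive, $F$ is $2$-Lipschitz. The method solves $F(z)=v$ by Newton steps from randomly displaced points. As in Shamanskii's method [11], one approximate Jacobian serves for many steps.

**Parameters.** Put

$$\kappa=\left\lceil(\ln\ln\tfrac1\varepsilon)^2\right\rceil,\quad \lambda=\sqrt\kappa,\quad \ell=e^{\lambda},\quad \bar\varepsilon=e^{-\ell},\quad m=\lceil\lambda\rceil,$$

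$$q=\frac{\lambda^{3n+9}}{\sqrt\ell},\qquad r_k=q^k,\qquad K=\min\left\{k:\ r_k\le\frac{\sqrt{\bar\varepsilon}}{8\kappa}\right\}.$$

Then $\bar\varepsilon\le\varepsilon$ and $\ell/\lambda=(1+O(1/\lambda))H(\varepsilon)$. We assume throughout that $\varepsilon\le\varepsilon_0(n)$ is small enough. In particular,

$$2\sqrt n\le\ell,\qquad \frac{8\kappa}{\ell}\le q\le\frac1{12\kappa}.\tag{1}$$

The method has three subroutines.

**Descent$(x)$.** Make $2\kappa m$ steps $x\leftarrow P(x-\nabla f_v(x))$ on a copy of $x$. From the last point $x'$, return $x'-\nabla f_v(x')$. This takes $2\kappa m+1$ calls.

**Test$(x)$.** Choose a maximal $\sqrt{\bar\varepsilon}$-separated subset $W$ of $Q\cap B(x,2\lambda\sqrt{\bar\varepsilon})$. Comparing volumes gives $|W|\le(1+4\lambda)^n$. Call the oracle on $W$ and form

$$\underline f(w)=\max_{p\in W}\big(f_v(p)+\langle\nabla f_v(p),w-p\rangle\big).$$

The test is passed if $f_v(x)-\min_Q\underline f\le\bar\varepsilon$.

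**Reserve.** If $|\partial_\alpha f_v(0)|>\sqrt n$, this partial derivative has constant sign on $Q$, so fix coordinate $\alpha$ at the better endpoint. On the remaining face, $f_v$ varies by at most $2n^{3/2}$. Run the center of gravity method on this face.

For a convex function of variation $D$ on a convex body of dimension at most $n$, the best of the first $t$ points of that method has error at most $D(1-1/e)^{t/n}$ [12, Theorem 2.1]. Hence Reserve finds an $\varepsilon$-solution within $N_{\rm cg}(\varepsilon)=O(n\log\frac n\varepsilon)$ calls.

**Algorithm 1**

```
x ← 0;  z ← Descent(x)
for k = 0, …, K do                                  (stage k)
    draw y uniformly from B(z, r_k) and compute F(y)
    if ‖F(y) − v‖ > 4 r_k then                      (repair)
        z ← Descent(x)
        draw a new y uniformly from B(z, r_k) and compute F(y)
        if ‖F(y) − v‖ > 4 r_k then return Reserve
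    end if
    y_k ← y;  x ← P y_k
    if m divides k then
        J ← matrix with columns (F(y_k + r_k e_α) − F(y_k))/r_k,  α = 1, …, n
    end if
    z ← y_k − J⁺(F(y_k) − v)                        (J⁺ is the pseudoinverse)
end for
if Test(x) is passed then return x, else return Reserve
```

The algorithm also has a *budget*. If it is about to make more than $2\ell/\lambda$ calls outside Reserve, it switches to Reserve. In Sections 3 and 5 we study the run without the budget.

## 3 Algorithm Correctness

Call $v$ *$\kappa$-regular* if $f_v$ has a minimizer $x_*$ such that

$$f_v(x)-f_v^*\ge\|x-x_*\|^2/\kappa\qquad\text{for all }x\in Q.\tag{2}$$

For such $v$ put $z_*=x_*-\nabla f_v(x_*)$. Optimality of $x_*$ gives $Pz_*=x_*$, and so $F(z_*)=v$. The next two lemmas are standard consequences of (2).

**Lemma 3.1.** *If $v$ is $\kappa$-regular, then for every $z$, with $g=F(z)-v$,*

$$\|Pz-x_*\|\le\kappa\|g\|,\qquad f_v(Pz)-f_v^*\le\kappa\|g\|^2,\qquad \|z-z_*\|\le3\kappa\|g\|.$$

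*Proof.* Let $x=Pz$. Then $g=\nabla f_v(x)+z-x$ and $\langle z-x,x-x_*\rangle\ge0$. Therefore

$$\|x-x_*\|^2/\kappa\le f_v(x)-f_v^*\le\langle\nabla f_v(x),x-x_*\rangle\le\|g\|\,\|x-x_*\|.$$

This gives the first two inequalities. The third follows from

$$z-z_*=(x-x_*)-(\nabla f(x)-\nabla f(x_*))+g.\qquad\square$$

The set of $\kappa$-regular $v$ is closed, by compactness of $Q$. By the third inequality, $z_*$ is a Lipschitz function of $v$ on this set. In particular it is measurable.

**Lemma 3.2.** *If $v$ is $\kappa$-regular, then $\|\mathrm{Descent}(x)-z_*\|\le2\|x-x_*\|/\ell$ for all $x\in Q$.*

*Proof.* Let $x^+=P(x-\nabla f_v(x))$. Smoothness, convexity and the projection inequality give

$$\begin{aligned}f_v(x^+)-f_v^*&\le\langle\nabla f_v(x),x^+-x_*\rangle+\tfrac12\|x^+-x\|^2\\&\le\langle x-x^+,x^+-x_*\rangle+\tfrac12\|x^+-x\|^2\\&=\tfrac12\|x-x_*\|^2-\tfrac12\|x^+-x_*\|^2 .\end{aligned}$$

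By (2), $(1+2/\kappa)\|x^+-x_*\|^2\le\|x-x_*\|^2$. Since $(1+2/\kappa)^\kappa\ge3$, the $2\kappa m$ steps multiply the distance to $x_*$ by at most $3^{-m}\le1/\ell$. Finally, the map $x\mapsto x-\nabla f_v(x)$ is $2$-Lipschitz. □

Put $R_k=12\kappa r_k$ and $h_k=y_k-z_*$.

**Theorem 3.3.** *Algorithm 1 always returns an $\varepsilon$-solution. If $v$ is $\kappa$-regular, the run without the budget never uses Reserve, has no repair at stage $0$, and satisfies $\|h_k\|\le R_k$ for all $k$.*

*Proof.* Since $\underline f\le f_v$, a point that passes the test is an $\bar\varepsilon$-solution. Every other output comes from Reserve. This proves the first statement.

Let $v$ be $\kappa$-regular. Since $F$ is $2$-Lipschitz,

$$\|z-z_*\|\le r_k\quad\Longrightarrow\quad\|F(y)-v\|\le4r_k\ \text{ for all }y\in B(z,r_k).\tag{3}$$

At stage $0$, Lemma 3.2 gives $\|z-z_*\|\le2\sqrt n/\ell\le r_0$, so there is no repair.

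Suppose a repair occurs at stage $k\ge1$. It starts from $x=Py_{k-1}$, and $\|x-x_*\|\le4\kappa r_{k-1}$ by Lemma 3.1. After Descent we have $\|z-z_*\|\le8\kappa r_{k-1}/\ell\le r_k$ by (1). So the second draw is accepted. Thus all stages are completed, and Lemma 3.1 gives $\|h_k\|\le R_k$.

It remains to check the test. By Lemma 3.1 and the choice of $K$, the point $x=Py_K$ satisfies

$$\|x-x_*\|\le\sqrt{\bar\varepsilon}/2,\qquad f_v(x)-f_v^*\le\bar\varepsilon/4 .$$

Let $B=B(x,2\lambda\sqrt{\bar\varepsilon})$. Each point of $Q\cap B$ is within $\sqrt{\bar\varepsilon}$ of $W$, so $\underline f\ge f_v-\bar\varepsilon/2$ on $Q\cap B$.

If $w\in Q\setminus B$, the segment from $x_*$ to $w$ meets the boundary of $B$ at a point $w'$ with $\|w'-x_*\|\ge\lambda\sqrt{\bar\varepsilon}$. By (2), $\underline f(w')\ge f_v^*+\bar\varepsilon/2>\underline f(x_*)$. Convexity of $\underline f$ then gives $\underline f(w)\ge\underline f(w')$. Hence $\min_Q\underline f\ge f_v^*-\bar\varepsilon/2$, and the test is passed. □

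## 4 Regular Linear Terms

From now on $V=v^\circ+[0,\sigma]^n$ is a fixed cube, and $v$ is uniform in $V$. Constants denoted by $C$ and $c$ are positive and depend only on $n$ and $\sigma$.

Quadratic growth for almost every linear term is a known consequence of Alexandrov's theorem, applied to the conjugate function. See [13] for related genericity results. We need a quantitative form.

**Theorem 4.1.** *For every $f\in\mathcal F$, the probability that $v$ is not $\kappa$-regular is at most $40n^2/(\sigma\kappa)$.*

*Proof.* Let $\varphi(v)=\max_{x\in Q}(\langle v,x\rangle-f(x))=-f_v^*$ and $A=\kappa/(4n)$. Let $U_\alpha$ be the open set of those $v$ for which

$$\varphi(v+se_\alpha)+\varphi(v-se_\alpha)-2\varphi(v)>As^2\quad\text{for some }s>0 .$$

On a line parallel to $e_\alpha$, the right derivative $d$ of $\varphi$ is nondecreasing with values in $[0,1]$. Each point $t$ of $U_\alpha$ on this line is the center of an interval $[t-s,t+s]$ with $d(t+s)-d(t-s)>As$. Disjoint intervals of this kind have total length at most $2/A$. By the Vitali covering lemma, $U_\alpha$ meets the line in a set of length at most $10/A$. By Fubini's theorem,

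$$\Pr\Big(v\in\bigcup_\alpha U_\alpha\Big)\le\frac{10n}{A\sigma}=\frac{40n^2}{\sigma\kappa}.$$

Now let $v$ lie in no $U_\alpha$, and let $x_*$ minimize $f_v$. The function

$$\Delta(w)=\varphi(v+w)-\varphi(v)-\langle w,x_*\rangle$$

is convex and nonnegative, so $\Delta(\pm se_\alpha)\le As^2$. Each $w$ is a convex combination of the points $\pm\|w\|_1e_\alpha$. Hence $\Delta(w)\le An\|w\|^2$.

For $x\in Q$ we have $\varphi(v+w)\ge\langle w,x\rangle-f_v(x)$, and therefore

$$f_v(x)-f_v^*\ge\langle w,x-x_*\rangle-An\|w\|^2 .$$

Taking $w=(x-x_*)/(2An)$ gives (2). □

Let $\mathbf 1_{\rm reg}$ be the indicator that $v$ is $\kappa$-regular. Put $z^\circ=v^\circ-\nabla f(0)$ and $Z=B(z^\circ,(2+\sigma)\sqrt n)$.

**Lemma 4.2.** *For every Borel function $\Phi\ge0$,*

$$\mathbb E\,[\mathbf 1_{\rm reg}\,\Phi(z_*)]\le(2/\sigma)^n\int_Z\Phi(z)\,dz .$$

*Proof.* We have $z_*-z^\circ=x_*-(\nabla f(x_*)-\nabla f(0))+(v-v^\circ)$, so $z_*\in Z$. If $z_*$ lies in a Borel set $S$, then $v\in F(S)$. Since $F$ is $2$-Lipschitz, $\operatorname{vol}F(S)\le2^n\operatorname{vol}S$. □

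## 5 Convergence

In this section we show that repairs are rare. At stage $k$, the matrix $J$ is the one computed at stage $j=j(k)=m\lfloor k/m\rfloor$. Write $h^\alpha$ for the coordinates of a vector $h$, and define

$$E_k(z;h',h)=F(z+h)-F(z)-\sum_{\alpha=1}^nh^\alpha\,\frac{F(z+h'+r_je_\alpha)-F(z+h')}{r_j}.$$

This is the error made in predicting $F(z+h)-F(z)$ from finite differences at $z+h'$. Put

$$a_k=R_k^{-2}\sup_{\|h'\|\le R_j,\ \|h\|\le R_k}\ \int_Z\|E_k(z;h',h)\|^2\,dz .$$

The following square-function estimate is of Dorronsoro's type [9]. We prove it by the usual Fourier argument, allowing for a Jacobian taken from an earlier scale.

**Lemma 5.1.** *For every $f\in\mathcal F$, $\ \sum_{k=0}^Ka_k\le Cm\kappa^n$.*

*Proof.* All arguments of $F$ in the definition of $a_k$ lie in $B(z^\circ,D)$, where $D=(2+\sigma)\sqrt n+12\kappa+1$. Take a $(1/D)$-Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on this ball and vanishes outside $B(z^\circ,2D)$.

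The map $G=\chi\cdot(F-F(z^\circ))$ is $6$-Lipschitz, and replacing $F$ by $G$ does not change $a_k$. For the unitary Fourier transform,

$$\int\|\omega\|^2\|\widehat G(\omega)\|^2\,d\omega=\int\sum_\alpha\|\partial_\alpha G\|^2\,dz\le C\kappa^n .\tag{4}$$

With $G$ in place of $F$, the Fourier transform of $E_k(\,\cdot\,;h',h)$ is $\mu\widehat G$, where

$$\mu(\omega)=\big(e^{i\langle\omega,h\rangle}-1\big)-e^{i\langle\omega,h'\rangle}\sum_\alpha h^\alpha\,\frac{e^{ir_j\omega^\alpha}-1}{r_j}.$$

We bound $\mu$ in three ways.

- From $|e^{it}-1|\le|t|$ we get $|\mu|\le2R_k\|\omega\|$.
- From $|e^{it}-1|\le2$ and $r_j\ge r_k$ we get $|\mu|\le4\sqrt n\,R_k/r_k$.
- Compare both terms of $\mu$ with $i\langle\omega,h\rangle$, using $|e^{it}-1-it|\le t^2/2$. The first differs from it by at most $R_k^2\|\omega\|^2/2$. The second differs from it by at most $R_k(R_j+r_j/2)\|\omega\|^2$. Hence $|\mu|\le2R_kR_j\|\omega\|^2$.

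By (1), $R_j\le q^{j-1}\le q^{k-m}$. So, uniformly in $h$ and $h'$,

$$|\mu(\omega)|\le4\sqrt n\,R_k\|\omega\|\,w_k(\omega),\qquad w_k(\omega)=\min\Big\{q^{k-m}\|\omega\|,\ 1,\ \frac1{q^k\|\omega\|}\Big\}.$$

Fix $\omega\ne0$. At most $m+1$ indices $k$ satisfy $q^k\|\omega\|\le1\le q^{k-m}\|\omega\|$. The other values $w_k^2$ form two geometric sequences, with terms at most $1$ and ratio $q^2\le1/4$. Thus $\sum_kw_k^2\le m+4$. Plancherel's identity and (4) give

$$\sum_ka_k\le16n\int\|\omega\|^2\|\widehat G(\omega)\|^2\sum_kw_k(\omega)^2\,d\omega\le Cm\kappa^n .\qquad\square$$

For $\kappa$-regular $v$, let $X_\kappa(v)$ be the expected number of calls spent on repairs in the run without the budget, given $v$. For other $v$ put $X_\kappa(v)=0$. This quantity depends on $\varepsilon$ only through the integer $\kappa$.

**Theorem 5.2.** *For every $f\in\mathcal F$, $\ \mathbb E\,X_\kappa(v)\le C\ell/\lambda^6$.*

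*Proof.* Let $v$ be $\kappa$-regular and $0\le k<K$. Put

$$E(h)=F(z_*+h)-v-Jh=E_k(z_*;h_j,h).$$

Suppose that a repair occurs at stage $k+1$. There are two cases.

*Case 1: the least singular value of $J$ is at least $1/(6\kappa)$.* The Newton step gives $z-z_*=-J^{-1}E(h_k)$. By (3), a repair requires $\|z-z_*\|>r_{k+1}$. Hence

$$\|E(h_k)\|>\frac{r_{k+1}}{6\kappa}=\frac{qR_k}{72\kappa^2}.$$

*Case 2: $\|Jw\|<1/(6\kappa)$ for some unit vector $w$.* Take $h=R_kw/2$. Lemma 3.1 gives $\|F(z_*+h)-v\|\ge R_k/(6\kappa)$, so $\|E(h)\|\ge R_k/(12\kappa)$.

The columns of $J$ have norm at most $2$, so $E$ is $4\sqrt n$-Lipschitz. Therefore $\|E\|\ge R_k/(24\kappa)$ on the ball of radius $R_k/(96\sqrt n\,\kappa)$ around $h$. This ball lies in $B(0,R_k)$. If $u$ is an independent uniform point of $B(0,R_k)$, it follows that

$$\mathbb E_u\|E(u)\|^2\ge c\,\kappa^{-n-2}R_k^2 .$$

Combining the two cases, the indicator of a repair at stage $k+1$ is at most

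$$C\kappa^4q^{-2}\,\frac{\|E(h_k)\|^2}{R_k^2}+C\kappa^{n+2}\,\frac{\mathbb E_u\|E(u)\|^2}{R_k^2}.\tag{5}$$

To take expectations, condition on $v$ and on the run before stage $k$. The point $y_k$ is one of at most two draws, each uniform in a ball of radius $r_k$. Also $\|h_k\|\le R_k$ by Theorem 3.3. So the conditional law of $h_k$ is at most $2(12\kappa)^n$ times the uniform law on $B(0,R_k)$.

Apply this bound at stage $k$ and then, if $j<k$, at stage $j$. The dominating laws do not depend on $v$, so we can then apply Lemma 4.2 and Fubini's theorem. We obtain

$$\mathbb E\big[\mathbf 1_{\rm reg}\|E(h_k)\|^2\big]\le C\kappa^{2n}a_kR_k^2 .$$

The same argument, applied at stage $j$ only, gives

$$\mathbb E\big[\mathbf 1_{\rm reg}\|E(u)\|^2\big]\le C\kappa^{n}a_kR_k^2 .$$

By (5), the probability that $v$ is $\kappa$-regular and stage $k+1$ needs a repair is at most $C\kappa^{2n+4}q^{-2}a_k$. One repair takes $2\kappa m+2$ calls. Summing over $k$ with Lemma 5.1,

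$$\mathbb E\,X_\kappa\le C\kappa^{3n+5}m^2q^{-2}\le C\lambda^{6n+12}\,\frac{\ell}{\lambda^{6n+18}}=\frac{C\ell}{\lambda^6}.\qquad\square$$

## 6 The Dual Problems

The linear term has a direct meaning in the application considered in [1]. Take the problem

$$\min_u\ \{\,c_0(u):\ c_1(u)\le\beta_1,\ c_2(u)\le\beta_2\,\}.$$

Assume that $c_0$ is $\gamma$-strongly convex, that $c_1$ and $c_2$ are convex, and that the map $\mathbf c=(c_1,c_2)$ is $M$-Lipschitz. For multipliers $x\ge0$, let $u(x)$ minimize $c_0(u)+\langle x,\mathbf c(u)\rangle$, and let $-f(x)$ be the minimal value.

Then $f$ is convex, and $\nabla f(x)=-\mathbf c(u(x))$ by Danskin's theorem. Strong convexity gives

$$\gamma\|u(x)-u(x')\|^2\le\langle x-x',\mathbf c(u(x'))-\mathbf c(u(x))\rangle ,$$

so $\nabla f$ is $M^2/\gamma$-Lipschitz. As in [1], the multipliers are restricted to a square $[0,a]^2$, and the dual problem becomes

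$$\min_{x\in[0,a]^2}\ f(x)+\langle\beta,x\rangle .\tag{6}$$

The function $f$ does not depend on $\beta$. Thus (6) is our problem with $v=-\beta$, and one call is one exact minimization of the Lagrangian.

## 7 Complexity

Let $N$ be the total number of calls of Algorithm 1, now with the budget. Put

$$\eta(\varepsilon)=\frac{\ln\ln\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .$$

**Theorem 7.1.** *Fix $n$, let $f\in\mathcal F$, and let $\varepsilon\le\varepsilon_0(n)$.*

*(a) For every $v$ and every outcome of the random draws, Algorithm 1 returns an $\varepsilon$-solution, and*

$$N\le N_{\rm cg}(\varepsilon)+3H(\varepsilon).$$

*(b) For almost every $v\in\mathbb R^n$ there is $\varepsilon_1(f,v)>0$ such that, for all $\varepsilon\le\varepsilon_1(f,v)$,*

$$\mathbb E[N\mid v]\le\big(1+C_n\eta(\varepsilon)\big)\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .$$

*(c) If $v$ is uniform in $v^\circ+[0,\sigma]^n$, then*

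$$\mathbb E\,N\le\big(1+C_{n,\sigma}\eta(\varepsilon)\big)\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .$$

*The constants $C_n$ and $C_{n,\sigma}$ depend only on their subscripts. The algorithm does not need to know $v^\circ$ or $\sigma$.*

*Proof.* Part (a) follows from Theorem 3.3 and the budget, because $2\ell/\lambda\le3H(\varepsilon)$.

Outside repairs and Reserve, the number of calls is at most

$$N_0=(2\kappa m+1)+(K+1)+n(K/m+1)+(1+4\lambda)^n .$$

Here

$$K=\left\lceil\frac{\ell/2+\ln(8\kappa)}{\lambda/2-(3n+9)\ln\lambda}\right\rceil=\Big(1+O_n\Big(\frac{\ln\lambda}{\lambda}\Big)\Big)\frac\ell\lambda ,$$

and all other terms of $N_0$ are $O_n(\ell/\lambda^2)$. Hence $N_0\le(1+O_n(\eta))H$. Also $N_0\le3\ell/(2\lambda)$ for $\varepsilon\le\varepsilon_0(n)$.

Let $v$ be $\kappa$-regular. By Theorem 3.3, Reserve is used only if the budget runs out. In that case the repairs of the run without the budget take more than $\ell/(2\lambda)$ calls. By Markov's inequality this has probability at most $2\lambda X_\kappa(v)/\ell$. Since Reserve takes $O_n(\ell)$ calls,

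$$\mathbb E[N\mid v]\le N_0+O_n\big(\lambda X_\kappa(v)\big).\tag{7}$$

For all other $v$ we have $N=O_n(\ell)$ by (a). Theorems 4.1 and 5.2 now give

$$\mathbb E\,N\le N_0+C\ell/\lambda^5+C\ell/\lambda^2 .$$

This proves (c).

For (b), let $V$ be a unit cube. By Theorem 5.2 and Markov's inequality,

$$\Pr\big(X_\kappa(v)>\ell/\lambda^3\big)\le C\lambda^{-3}=C\kappa^{-3/2}.$$

These bounds are summable over the integers $\kappa$. By the Borel–Cantelli lemma, almost every $v\in V$ satisfies $X_\kappa(v)\le\ell/\lambda^3$ for all large $\kappa$.

The sets of $\kappa$-regular vectors increase with $\kappa$. So, by Theorem 4.1, almost every $v\in V$ is $\kappa$-regular for all large $\kappa$. Now (7) gives (b) on $V$, and countably many unit cubes cover $\mathbb R^n$. □

Applying (b) to problem (6), after the rescaling of Section 2, gives the following.

**Corollary 7.2.** *Under the assumptions of Section 6, fix $a>0$. For almost every right-hand side $\beta\in\mathbb R^2$, Algorithm 1 solves (6) to accuracy $\varepsilon$ with at most $(1+o(1))H(\varepsilon)$ exact minimizations of the Lagrangian in expectation, as $\varepsilon\to0$.*

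## 8 Lower Bounds

In this section $0<\sigma\le1/2$, and $v$ is uniform in $[0,\sigma]^n$. In the original units, the side of this cube is at most $La/2$. We allow any measurable randomized method that knows $v$ and receives values and gradients.

The hard function is random. Its second derivative is a stopped martingale on nested intervals, in the manner of Kahane's construction [14].

**The construction.** Fix an integer $T\ge1$, a positive multiple $b$ of $4$, and $\delta,\tau\in(0,1/4]$. Intervals of *level* $k$ are the intervals $[ib^{-k},(i+1)b^{-k})\subset[0,1)$ with $i$ an integer. Each has $b$ children of level $k+1$.

Let $\psi=-1$ on $[\frac14,\frac34)$ and $\psi=1$ on the rest of $[0,1)$. Put $\Psi(t)=\int_0^t\psi$. Then

$$\Psi(1)=0,\qquad\int_0^1\Psi=0,\qquad|\Psi(t)|=\operatorname{dist}\big(t,\{0,\tfrac12,1\}\big).\tag{8}$$

Give each interval $I$ of level less than $T$ an independent number $\xi_I$, uniform in $[-1,1]$. Start with $s_0\equiv1/2$. On an interval $I$ of level $k$, where $s_k$ is constant, set

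$$s_{k+1}(t)=s_k(t)\Big(1+\delta\,\xi_I\,\psi\Big(\frac{t-\inf I}{|I|}\Big)\Big),$$

unless $I$ is *frozen*, in which case $s_{k+1}=s_k$ on $I$. We use two variants. In the *stopped* variant, $I$ is frozen if $s_k\notin[\frac14,\frac34]$ on $I$. In the *free* variant, nothing is frozen.

Define $g_k$ by $g_k(0)=g_k'(0)=0$ and $g_k''=s_k$. Put $g=g_T$ and $f(x)=g(x^1)$, where $x^1$ is the first coordinate.

By (8), the step made on $I$ changes the function and its derivative only in the interior of $I$. This has two consequences.

- At the endpoints of intervals of level $k$ we have $g'=g_k'$. In particular, $g'$ increases from $0$ to $1/2$.
- The values of $g$ and $g'$ outside $I$ do not depend on $\xi_I$.

Let $t_*$ solve $g'(t_*)=v^1$, and let $I_k$ be the interval of level $k$ containing $t_*$. By the first consequence, $I_k$ is determined by $v$ and the numbers $\xi$ of levels less than $k$.

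**Lemma 8.1.** *Suppose that always $s_T\ge s_{\min}>0$, and that $\sqrt{2\varepsilon/s_{\min}}<b^{-T-1}$. Let $\theta$ be the probability that $t_*$ lies in a frozen interval. If a method returns an $\varepsilon$-solution with probability at least $p$, then its number of calls satisfies*

$$\mathbb E\,N\ge T\Big(p-\theta-\frac{4\tau+3/b}{\sigma}-\frac1{\delta\tau b}\Big).$$

*Here all probabilities are over $\xi$, $v$ and the randomness of the method.*

*Proof.* Regard the output as one extra query, and identify each query with its first coordinate. Say that level $k<T$ is *skipped* if some query lies in $I_k$ and the first such query lies in $I_{k+1}$. Let $S$ be the number of skipped levels.

Suppose the output lies in $I_T$. The times of the first queries in $I_0,\dots,I_T$ are nondecreasing, and they increase strictly at every level that is not skipped. Hence $N\ge T-S$.

By strong convexity of $g$, the first coordinate of an $\varepsilon$-solution is at distance less than $b^{-T-1}$ from $t_*$. It therefore lies in $I_T$, unless $t_*$ is in the first or last child of $I_T$. Since $g'$ is linear on intervals of level $T$, this exception has probability at most $1/(\sigma b)$. Thus

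$$\mathbb E\,N\ge T\Big(p-\frac1{\sigma b}\Big)-\mathbb E\,S .\tag{9}$$

We now bound the probability of skipping level $k$. Call a child *flat* if its left endpoint has relative position $t$ in its parent with $|\Psi(t)|<\tau$. By (8), an interval has at most $4\tau b+2$ flat children.

The $g'$-image of a child is at most $2/b$ times as long as the image of its parent. The images of all intervals of level $k$ have total length $1/2$. So $I_{k+1}$ is flat with probability at most $(4\tau+2/b)/\sigma$.

Next condition on $v$, on the randomness of the method, and on all numbers $\xi$ of levels other than $k$. This fixes $I=I_k$. Condition also on the numbers $\xi$ of the other intervals of level $k$. Then $\xi_I$ is still uniform. The first query in $I$, if there is one, is now fixed, because the earlier answers do not depend on $\xi_I$.

Let $I'$ be the child containing this query. Let $t'$ be its left endpoint, and let $t$ be the relative position of $t'$ in $I$. Suppose that $I$ is not frozen and $I'$ is not flat. With $s=s_k|_I$,

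$$g'(t')=g_k'(t')+\delta\,\xi_I\,s\,|I|\,\Psi(t).$$

The event $I'=I_{k+1}$ requires $0\le v^1-g'(t')\le2s|I|/b$. This confines $\xi_I$ to an interval of length at most $2/(\delta\tau b)$, which has probability at most $1/(\delta\tau b)$.

Altogether, level $k$ is skipped with probability at most

$$\theta+\frac{4\tau+2/b}{\sigma}+\frac1{\delta\tau b}.$$

Sum over $k$ and substitute in (9). □

**Theorem 8.2.** *Let $n\ge1$ and $0<\sigma\le1/2$, and let $v$ be uniform in $v^\circ+[0,\sigma]^n$. Suppose that for every $f\in\mathcal F$ a method returns an $\varepsilon$-solution with probability at least $p$. If $\varepsilon$ is small enough, then for some $f\in\mathcal F$*

$$\mathbb E\,N\ge\big(p-C_\sigma\eta(\varepsilon)\big)\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .$$

*In particular, Theorem 7.1(c) is optimal up to the constant in front of $\eta$.*

*Proof.* The class $\mathcal F$ is invariant under adding linear functions, so assume $v^\circ=0$. Put $\ell_0=\ln\frac1\varepsilon$ and $\lambda_0=\ln\ell_0$. Use the stopped variant with

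$$\delta=\ell_0^{-1/2},\qquad\tau=1/\lambda_0,\qquad b=4\big\lceil\lambda_0^2\sqrt{\ell_0}\,\big\rceil,\qquad T=\Big\lfloor\frac{\ell_0}{2\ln b}\Big\rfloor-2 .$$

Then $s_T\in[\frac3{16},\frac{15}{16}]$, so $f\in\mathcal F$. Also $b^{-T-1}\ge4\sqrt\varepsilon>\sqrt{32\varepsilon/3}$, so Lemma 8.1 applies.

For fixed $t$, the sequence $s_k(t)$ is a martingale with increments at most $\delta$ in absolute value. If $t$ lies in a frozen interval, then $|s_T(t)-\frac12|>\frac14$. By Chebyshev's inequality this has probability at most $16T\delta^2$. Given $\xi$, the density of $t_*$ is at most $1/\sigma$. Hence $\theta\le16T\delta^2/\sigma$.

Since $T\le\ell_0/\lambda_0$, all subtracted terms in Lemma 8.1 are $O_\sigma(1/\lambda_0)$. Moreover $T=(1-O(\eta))H$. So the claimed bound holds on average over $\xi$, and therefore for some fixed $\xi$. □

The same lemma shows that the smoothness assumption cannot be dropped.

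**Theorem 8.3.** *Let $n\ge1$ and $0<\sigma\le1/2$, and let $v$ be uniform in $[0,\sigma]^n$. Suppose that for every differentiable convex $1$-Lipschitz function on $Q$ a method returns an $\varepsilon$-solution with probability at least $1/2$. If $\varepsilon$ is small enough in terms of $\sigma$, then $\mathbb E\,N\ge c_\sigma\ln\frac1\varepsilon$ for some such function, where $c_\sigma>0$.*

*Proof.* Use the free variant with $\delta=1/4$, $\tau=\sigma/40$ and $b=4\lceil400/\sigma\rceil$. Then $0\le g'\le1/2$, $\theta=0$, and $s_T\ge2^{-T-1}$. Let $T$ be the largest integer with $2^{T+2}\varepsilon<b^{-2T-2}$. It is of order $\ln\frac1\varepsilon/\ln b$. The subtracted terms in Lemma 8.1 sum to less than $1/4$, so $\mathbb E\,N\ge T/4$ for some $\xi$. □

## 9 Other Methods

The table compares numbers of calls on a square, for convex functions with Lipschitz gradient.

| Method | Every $v$ | Guarantee for almost every $v$ |
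|---|---|---|
| Halving Square [1] | $O(\log^2\frac1\varepsilon)$ | $O(\log^2\frac1\varepsilon)$ |
| Cutting planes [4, 5, 6] | $O(\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| Algorithm 1 | $O(\log\frac1\varepsilon)$ | $(1+o(1))H(\varepsilon)$ in expectation |

Rates of the shape $k^{-ck}$ after $k$ steps are known for quasi-Newton methods, by Rodomanov and Nesterov [15] and by Jin and Mokhtari [16]. They assume strong convexity and a Lipschitz-type condition on the Hessian. The nonsmooth Newton method of Qi and Sun [17] converges superlinearly under semismoothness and nonsingularity assumptions. A general function in $\mathcal F$ satisfies none of these. Its gradient is differentiable almost everywhere by Rademacher's theorem, but that fact alone gives no rate.

Novak, Ritter and Woźniakowski [18] showed that zero finding in one variable is much faster on average than in the worst case. They average over a Gaussian-type measure on smooth functions. In Theorem 7.1(c) the function is arbitrary and only $n$ coefficients are random, as in the smoothed analysis of Spielman and Teng [19].

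Corollary 7.2 counts exact minimizations of the Lagrangian. The total cost of inexact inner solves is a separate question, studied in [1, 3, 20], and we claim no improvement for it.

## 10 Conclusion

For the function class of the Halving Square Method, almost every linear term admits a sublogarithmic expected number of oracle calls, with no loss in the worst-case order. For a linear term uniform in a fixed cube of side at most $La/2$, the optimal expected number of calls of an always correct method is $(1+o(1))\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon$ in every fixed dimension.

These results are asymptotic. The exponent in $q$ was chosen to keep the proof short, and condition (1) holds only for extremely small $\varepsilon$. We report no experiments and make no claim about speed at practical accuracies.
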